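# A Polylogarithmic Broadcast Suffices for Split Federated Learning with Smooth, Norm-Bounded Residual Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Split Federated Learning (SFL), the server returns one gradient vector per training sample, so the downlink grows with the number of clients $N$. Broadcasting averaged gradients stops this growth but leaves an error floor. We remove the floor for residual server networks of any depth and width. The residual weights must have a bounded sum $R$, and each unit must be bounded, have three bounded derivatives, and have $O(d)$ parameters, where $d$ is the dimension of the smashed data. Our server broadcasts a few random units and a few corrections.

With the usual aggregation of smooth client-side models, whose traffic we do not count, a broadcast of $O(\log^{3/2}T)$ vectors per round attains the $O(1/T)$ nonconvex rate of full-batch SFL over $T$ rounds. This holds for arbitrary client data, and the broadcast size depends neither on $N$ nor on the number of units. With mini-batches, the linear speedup in $N$ is preserved. If models are aggregated only within $G$ groups of clients, $\tilde O(\sqrt G)$ vectors suffice.

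We also determine, up to logarithmic factors, the smallest mean squared gradient error that any scheme with $\beta d$ bits per round can guarantee along prescribed parameter paths with steps of length at most $\lambda$. It is $GR\lambda^2/\beta^2$, for small steps, long horizons, and $\beta$ and $d$ above polylogarithmic thresholds.

## I. Introduction

Edge networks are expected to train models that no single device can hold. SFL addresses this by cutting the model in two [2]. The clients run the first layers in parallel and upload the resulting smashed data. The server runs the remaining layers and returns the gradient with respect to each smashed vector. Every additional client therefore costs additional downlink.

Liang *et al.* [1] proposed SFL with Gradient Aggregation (SFL-GA), in which the server averages these gradients over the clients and broadcasts the result. They also dropped the aggregation of client-side models. Their convergence bound contains an assumed discrepancy $\Gamma$ between the delivered and the true gradients. This term does not vanish with training, and its characterization is left open.

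For plain averaging, such a term is unavoidable. Let two clients compute $z=ux$, let the loss be $\log(1+e^{-yz})$, and let their samples $(x,y)$ be $(1,1)$ and $(-1,-1)$. The two returned gradients cancel for every $u$, although the true gradient is never zero. A common broadcast does not keep the clients synchronized either. If the second sample is $(-1,1)$, one step from $u=0$ moves the two models in opposite directions.

The question behind [1] remains: can one short broadcast replace all individual feedback without slowing training? We answer it affirmatively for a class of deep residual servers.

### A. Related Work

The convergence of SFL with individual feedback is analyzed in [3], and a partial form of gradient averaging appears in [4]. Many methods shorten the individual messages, by compressing changes over time [5], [7] or by error feedback [6]. Others reuse stale gradients with a curvature correction [8], or reduce the aggregation traffic with zeroth-order updates [11]. These methods still return a message for each sample, or for each client, that they serve. Synthetic gradients [9] and FSL-SAGE [10] replace the feedback by a learned model, and then depend on how well that model fits.

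A generic way to use less feedback is to run a variance-reduced optimizer such as SPIDER or PAGE [12], [13]. The table lists the total number of downlink vectors that suffices for $\mathbb E\|\nabla F\|^2\le\epsilon^2$, with one shared client-side model and $D$ samples in total. The first three rows need only smoothness and bounded variance. The last row needs the server structure described in the abstract.

| Scheme | Downlink vectors |
|---|---|
| SFL with stochastic gradients | $O(\epsilon^{-4})$ |
| SFL with full batches | $O(D\epsilon^{-2})$ |
| SFL with SPIDER or PAGE | $O(\min\{\epsilon^{-3},\,D+\sqrt D\,\epsilon^{-2}\})$ |
| This work | $O(\epsilon^{-2}\log^{3/2}(1/\epsilon))$ |

The exponent $3$ is optimal for general mean-squared smooth stochastic gradient oracles [14]. We get below it because our broadcast contains more than per-sample gradients.

Our construction builds on three known ideas.

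- The closest is the debiasing protocol of Gopalan *et al.* [15]. It estimates one expectation over a product distribution to accuracy $\epsilon$ with $\tilde O(1/\epsilon)$ exchanged samples. For one layer, a linear loss and one model, our basic estimator is a form of theirs. They also use the inner-product matrix for a lower bound, as we do.
- Approximating a network by randomly drawn units goes back to Maurey and Barron [16]. Chizat [17] proved the Monte Carlo rate for the forward and backward passes of deep residual networks, a model also studied in [18]. We need such a rate for the *change* of the backward pass between two models. To obtain it, we sample units according to how far they moved, in the spirit of [19].
- Nested and tree-structured variance reduction appear in [20], [21]. Spreading a large task over later rounds is a standard device for data structures [22].

### B. Motivation and Contribution

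SFL-GA averages over samples. We also exploit the sum over units inside the server. A subnetwork of $M$ units predicts the gradients of all samples with mean squared error $O(1/M)$. Correcting this prediction on $m$ samples gives an unbiased estimate with variance $O(1/(mM))$. Hence the root mean squared error decreases *linearly* in the downlink. Estimating the change of the gradient over $2^k$ rounds then costs only $2^k$ times as much as estimating it over one round, so all time scales have the same cost per round.

- **Framework.** We propose SFL with Subnetwork Broadcasting (SFL-SB). Its broadcast has a fixed size, and its total squared gradient error is controlled by the squared steps of any optimizer (Theorem 1).
- **Convergence without a floor.** With one shared client-side model, $O(\log^{3/2}T)$ vectors per round give the convergence guarantee of SFL with complete feedback, up to constants (Theorem 2). If the server-side model is frozen, the uplink of smashed data is polylogarithmic too.
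- **The price of dropping client-side aggregation.** With $G$ separately aggregated models, $\tilde O(\sqrt G)$ vectors per round suffice. For small steps, the gradient error of SFL-SB along prescribed paths is optimal up to logarithmic factors among all schemes, even those with unlimited uplink (Theorem 3 and Corollary 1).

All upper bounds require Assumption 1 below, which excludes nonsmooth activations, and their constants are exponential in its derivative bound. Each round makes one update. The traffic of client-side aggregation is that of traditional SFL and is not counted. The lower bound concerns the delivery of gradients, and does not cover training methods that avoid accurate gradients. We report no simulations.

Section II describes the system, and Section III analyzes its convergence. Section IV treats the optimal use of the downlink, and Section V concludes.

We write $|\cdot|$ for Euclidean norms and the induced operator norms. The symbol $C$ denotes constants that depend only on the bound $\kappa$ of Assumption 1 and may change from line to line. The notation $O(\cdot)$ hides such constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

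## II. System Model

### A. SFL-SB Framework

Training is organized in *jobs*. A job estimates the gradient at one model, or the change of the gradient between two models, in four steps.

1. **Smashed data generation.** Each client uploads the smashed data and labels of a mini-batch. From these the server computes its own gradient as usual.
2. **Subnetwork broadcast.** The server draws some of its units at random and broadcasts them.
3. **Correction broadcast.** A few random samples, called *probes*, are uploaded. For each, the server broadcasts the difference between the true gradient and that of the subnetwork.
4. **Client-side backpropagation.** Each client backpropagates its mini-batch through the subnetwork and its own layers, and adds the corrections for its probes.

Jobs on different time scales run in parallel. Their outputs are combined into one gradient estimate per round.

### B. SFL-SB Model

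**Network.** Client $n\in\{1,\dots,N\}$ has an arbitrary distribution $P_n$ of samples $\xi=(x,y)$, for example the uniform distribution on a local dataset. The clients form $G$ groups of equal size. The members of group $g$ share a client-side model $u^g$, and $P^g$ is the average of their distributions. Traditional SFL has $G=1$, and $G=N$ means no client-side aggregation.

The server has $V$ layers with finite sets of units $\mathcal U_1,\dots,\mathcal U_V$. Unit $j$ has a trainable parameter $\theta_j\in\mathbb R^p$ and a fixed weight $\alpha_j>0$. The forward pass in $\mathbb R^d$ is

$$
z_0=\Phi(u^g;x),\qquad z_\ell=z_{\ell-1}+\sum_{j\in\mathcal U_\ell}\alpha_j\,\psi(\theta_j,z_{\ell-1}). \tag{1}
$$

The loss of a sample is $\mathcal L(u^g,\theta;\xi)=f(z_V,y)$. The clients know the functions $\psi$ and $f$. We put $R=\sum_j\alpha_j$, where the sum runs over all layers. For $w=(u^1,\dots,u^G,\theta)$, the objective is

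$$
F(w)=\frac1G\sum_{g}\mathbb E_{\xi\sim P^g}\,\mathcal L(u^g,\theta;\xi).
$$

We use the norms

$$
\|\theta\|^2=\sum_j\alpha_j|\theta_j|^2,\qquad \|w\|^2=\frac1G\sum_g|u^g|^2+\|\theta\|^2, \tag{2}
$$

and take gradients with respect to the corresponding inner products. Thus block $g$ of $\nabla F$ is $\mathbb E_{P^g}\nabla_u\mathcal L$, and block $j$ is $\alpha_j^{-1}\partial F/\partial\theta_j$. This is the usual learning-rate scaling for (1) [17]. When $R\le1$, $\|\nabla F\|$ is at least the Euclidean norm of the ordinary gradient.

Let $s(\theta;z,y)$ be the gradient of $f(z_V,y)$ with respect to $z_0$, evaluated at $z_0=z$. Let $J$ be the Jacobian of $\Phi$ in $u$. Then $\nabla_u\mathcal L=J^\top s$.

**Subnetwork.** Given two parameter sets $\theta^-,\theta^+$ and an integer $M\ge1$, put

$$
\delta=\sum_j\alpha_j|\theta_j^+-\theta_j^-|,\qquad \omega_j=1+\frac{R\,|\theta_j^+-\theta_j^-|}{\delta},
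$$

with $\omega_j=2$ if $\delta=0$. Partition $[0,1)$ into consecutive intervals $I_j$ of length $\alpha_j\omega_j/(2R)$, in the order of the layers. For $i=1,\dots,M$, draw $U_i$ independently and uniformly from $[(i-1)/M,\,i/M)$. Set

$$
\hat\alpha_j=\frac{2R}{M\omega_j}\,\#\{i:U_i\in I_j\}.
$$

The subnetwork is (1) with $\hat\alpha$ in place of $\alpha$, and $\hat s$ denotes its smashed-data gradient. It has at most $M$ units. For every outcome of the draw,

$$
\omega_j\ge1,\qquad \sum_j\hat\alpha_j\omega_j=\sum_j\alpha_j\omega_j=2R. \tag{3}
$$

**Job.** An *increment job* concerns two models $w^-,w^+$. For any quantity $X$ that depends on the model, we then write $[X]=X(w^+)-X(w^-)$. An *anchor job* concerns one model $w^+$, and we write $[X]=X(w^+)$ and set $\theta^-=\theta^+$.

A job of size $(M,m,B')$ makes the following independent draws:

- one subnetwork with $M$ units, used at both models;
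- a mini-batch $\mathcal B^n$ of $B'$ independent samples from $P_n$ at each client;
- $m$ probes $(n_i,\xi_i)$, where the client $n_i$ is chosen uniformly with shared randomness and $\xi_i\sim P_{n_i}$.

Client $n$ computes

$$
Y^n=\frac1{B'}\sum_{\xi\in\mathcal B^n}[J^\top\hat s](\xi)+\frac Nm\sum_{i:\,n_i=n}[J^\top(s-\hat s)](\xi_i). \tag{4}
$$

Block $g$ of the output $Y$ is the average of $Y^n$ over group $g$. The server block of $Y$ is the average of $[\nabla_\theta\mathcal L]$ over all mini-batch samples. With *full batches*, every mini-batch average is replaced by the exact average over a finite local dataset, and we set $1/B'=0$.

**Schedule.** Fix positive integers $a,b,H$ and batch sizes $B_0,\dots,B_H$. The model in round $t=0,1,\dots$ is $w_t$. At level $k\in\{0,\dots,H\}$, frame $i\ge0$ consists of the rounds $i2^k,\dots,(i+1)2^k-1$. It carries one job of size $(a2^k,\,b2^k,\,B_k)$, with fresh randomness and output $Y_{k,i}$.

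- If $i=0$ or $k=H$, this is an anchor job at $w_{i2^k}$.
- Otherwise it is an increment job for the pair $(w_{(i-1)2^k},\,w_{i2^k})$.

The job transmits $a$ units and $b$ corrections in each round of its frame. It finishes just before the update of the last of these rounds.

In round $t$, level $k$ has finished $q_k=\lfloor(t+1)/2^k\rfloor$ jobs. With $k^*=\min\{H,\lfloor\log_2(t+1)\rfloor\}$, the gradient estimate is

$$
h_t=Y_{k^*,\,q_{k^*}-1}+\sum_{k=0}^{k^*-1}\ \sum_{i=2q_{k+1}-1}^{q_k-1}Y_{k,i}. \tag{5}
$$

Since (5) is linear, each client can apply it to its own terms (4) and take a local step. One model aggregation within each group then gives the update $w_{t+1}=w_t-\eta h_t$.

### C. Communication Model

A drawn unit is described by $\theta_j^-$, $\theta_j^+$, its weight, and a flag that marks the start of a new layer. A correction consists of $s-\hat s$ at the two models. Hence each round broadcasts at most

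$$
(H+1)\big(a(2p+2)+2bd\big) \tag{6}
$$

numbers, and there is no other downlink from the server. We count $d$ numbers as one *vector*.

On average, each client uploads at most $2\sum_k2^{-k}B_k$ smashed vectors per round. The probes add at most $2b(H+1)$ vectors over all clients.

### D. Computation Model

A level-$k$ job finishes once every $2^k$ rounds. On average per round, a client therefore makes at most $2\sum_k2^{-k}B_k$ passes through its own layers, apart from its probes. It also makes at most $2a\sum_kB_k$ forward and backward evaluations of single units. It buffers $O(a2^H)$ units and $O(H)$ earlier versions of its own model. The server evaluates the subnetwork on the probes.

### E. Privacy Model

The server receives only smashed data and labels, although it sees a sample at two models. The clients see the drawn units and the broadcast corrections. We make no formal privacy claim.

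## III. Theoretical Analysis and Performance Evaluation

### A. Convergence Analysis

**Assumption 1 (Smooth units and bounded weight).** We have $R\le1$, and there is $\kappa\ge1$ such that, for all $x$ and $y$:

- $\Phi(\cdot\,;x)$ has continuous derivatives of orders $1$ and $2$, bounded by $\kappa$;
- $\psi$ and its derivatives of orders $1$ to $3$ are continuous and bounded by $\kappa$;
- $f(\cdot,y)$ is nonnegative and has continuous derivatives of orders $1$ to $3$, bounded by $\kappa$.

Moreover, $\Delta=F(w_0)-\inf F$ is finite.

A larger total weight can be absorbed into $\psi$. As an example, let $\mathsf n(z)=z/\sqrt{1+|z|^2}$ and consider the normalized neuron

$$
\psi\big((\theta',\theta''),z\big)=\mathsf n(\theta'')\tanh\langle\mathsf n(\theta'),\mathsf n(z)\rangle .
$$

It has $p=2d$ and meets the assumption with an absolute $\kappa$. So does the softmax cross-entropy of any set of coordinates of $z_V$. Nothing is assumed about the depth, the widths, or the similarity of the clients.

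Assumption 1 is in force throughout this section.

**Lemma 1.** There is $L=L(\kappa)\ge1$ such that, for every $\xi$, the gradient of $\mathcal L(\cdot,\cdot\,;\xi)$ is bounded by $L$ and $L$-Lipschitz in the norm $(|u|^2+\|\theta\|^2)^{1/2}$. The gradient of $F$ is $L$-Lipschitz in the norm (2).

*Proof.* See Appendix A. ∎

The next lemma shows that one subnetwork predicts both the gradient and its change, with errors that do not depend on the size of the server.

**Lemma 2.** Fix $\theta^\pm$, $z^\pm$ and $y$. Draw a subnetwork with $M$ units for $\theta^\pm$, and let $e^\pm=(s-\hat s)(\theta^\pm;z^\pm,y)$. Then $|\hat s|\le C$ always, and

$$
\mathbb E|e^\pm|^2\le\frac{CR^2}{M},\qquad
\mathbb E|e^+-e^-|^2\le\frac{CR}{M}\Big(|z^+-z^-|^2+\|\theta^+-\theta^-\|^2\Big).
$$

*Proof.* See Appendix B. ∎

The subnetwork is biased, because its layers are composed nonlinearly. The probes remove this bias exactly.

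**Lemma 3.** There is $K=K(\kappa)$ such that every job of size $(M,m,B')$ satisfies $\mathbb EY=[\nabla F]$ and

$$
\mathbb E\|Y-[\nabla F]\|^2\le K\left(\frac{GR}{mM}\,\Lambda^2+\frac{G}{NB'}\min\{1,\Lambda^2\}\right). \tag{7}
$$

Here $\Lambda=\|w^+-w^-\|$ for an increment job, and $\Lambda=1$ for an anchor job.

*Proof.* See Appendix C. ∎

The proofs give $L,K\le e^{O(\kappa)}$, with an absolute constant in the exponent. For a base batch size $B\ge1$, define

$$
\mu=\frac{KGR}{ab},\qquad \nu=\frac{KG}{NB},
$$

and put $\nu=0$ for full batches. We first bound the gradient discrepancy for an arbitrary optimizer.

**Theorem 1.** Let each $w_t$ be chosen by any rule from the information available before round $t$, and let $S=\sum_{t=0}^{T-2}\mathbb E\|w_{t+1}-w_t\|^2$. Then

$$
\sum_{t=0}^{T-1}\mathbb E\|h_t-\nabla F(w_t)\|^2\le\mu\big(2+4^{-H}T+2HS\big)+\mathcal E, \tag{8}
$$

where

$$
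\mathcal E=\begin{cases}
0 & \text{for full batches},\\
4\nu T & \text{for } B_k=(k+1)^2B,\\
\nu\,(H+2^{-H}T+2^{H+1}S) & \text{for } B_k=2^kB.
\end{cases}
$$

*Proof.* See Appendix D. ∎

The discrepancy grows with the squared steps, and the descent of $F$ pays for these. This gives the main result.

**Theorem 2.** Let $T\ge2$ and $w_{t+1}=w_t-\eta h_t$. With $H$ as specified below, suppose that

$$
ab\ \ge\ KGRH/L^2. \tag{9}
$$

(a) Use full batches or $B_k=(k+1)^2B$. Let $H=\lceil\frac12\log_2T\rceil$ and $\eta=1/(2L)$. Then

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le
\underbrace{\frac{4L\Delta}{T}}_{\text{initialization}}
+\underbrace{\frac{3L^2}{HT}}_{\text{broadcast}}
+\underbrace{4\nu}_{\text{mini-batches}}. \tag{10}
$$

(b) Use $B_k=2^kB$. Let $H=\lceil\log_2\max\{T^{1/2},\nu^{1/3}T^{2/3}\}\rceil$ and $\eta=\frac12(L^2+\nu2^H)^{-1/2}$. Then

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le C(1+\Delta)\left(\frac1T+\Big(\frac{G}{NBT}\Big)^{2/3}\right). \tag{11}
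$$

*Proof.* See Appendix E. ∎

**Remark 1.** SFL with complete feedback and the same step size has the standard bound $4L\Delta/T+O(G/(NB))$. The broadcast adds to this a term that vanishes faster than $1/T$. It takes the place of the nonvanishing discrepancy term of [1].

### B. Computational Complexity and Scalability

Let $p=O(d)$ and choose $a=b=\lceil\sqrt{KGRH}/L\rceil$. By (6), both parts of Theorem 2 hold with

$$
O\big(\log T+\sqrt{GR}\,\log^{3/2}T\big) \tag{12}
$$

broadcast vectors per round. This has four consequences.

1. **Shared client-side model.** For $G=1$, the broadcast has $O(\log^{3/2}T)$ vectors, whatever the number of clients, samples, layers and units. In part (a), each client handles $O(B)$ samples per round on average and performs $O(B\log^{7/2}T)$ unit evaluations. For fixed $\Delta$, taking $T$ and $NB$ of order $\epsilon^{-2}$ gives the last row of the table in Section I.
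2. **Linear speedup.** In both parts, the sampling term depends on $N$ and $B$ only through $NB$. In part (b), each client draws $B(H+1)$ samples per round, and for $G=1$ the rate is that of SPIDER up to this logarithmic factor. The price is $O(aB2^H)$ unit evaluations per client and round, which is no longer polylogarithmic.
3. **No client-side aggregation.** For $G=N$, the broadcast has $\tilde O(\sqrt N)$ vectors, and the clients exchange nothing with one another. The objective $F$ then has one client-side model per client.
4. **Frozen server.** If $\theta$ is not trained, the same proofs apply to the client blocks alone, and only the probes are uploaded. The smashed-data uplink of all clients together is then also bounded by (12).

Finite precision costs one more logarithmic factor.

**Lemma 4.** Suppose that $|\theta_j|\le\Theta$ for all units and rounds, and let $0<\varepsilon<1$. The broadcast numbers can be rounded to $O\big(\log(aGpd\,2^H(1+\Theta)/\varepsilon)\big)$ bits each, so that $h_t$ changes by at most $\varepsilon$ in norm. Theorems 1 and 2 then hold with $2K$ in place of $K$ and an additional term $2\varepsilon^2$ per round. In Theorem 2, one may take $\Theta=\max_j|\theta_{j,0}|+CHT$, where $\theta_{j,0}$ is the initial value of $\theta_j$.

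*Proof.* See Appendix F. ∎

## IV. Problem Formulation and Resource Optimization

### A. Problem Formulation

We now ask how small the discrepancy $\Gamma$ can be made with a given downlink. An *instance* consists of $\Phi,\psi,f$, the weights $\alpha_j$, and finite local datasets. It has $p=d$, total weight $R$, and a client-side model of any dimension. It satisfies Assumption 1 with $\kappa=\kappa_0$, an absolute constant fixed in Appendix G. A *path* is a sequence $w_0,\dots,w_{T-1}$ with $\|w_{t+1}-w_t\|\le\lambda$ and $|\theta_j|\le2$ throughout.

A *scheme* broadcasts $\beta d$ bits per round, where $\beta$ is a positive integer, and lets the clients output estimates $h_t^{u}$ of the client blocks $\nabla_uF(w_t)$. The clients know the instance and their own models, and learn about $\theta$ only from the broadcast. The uplink, the computation, the shared randomness and the communication among clients are all unlimited. The problem is

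$$
\mathcal P1:\qquad \Gamma^*=\sup_{\text{instance}}\ \inf_{\text{scheme}}\ \sup_{\text{path}}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\big\|h^u_t-\nabla_uF(w_t)\big\|^2 .
$$

### B. Optimal Gradient Discrepancy

**Theorem 3.** Let $\tau=\lceil G/\beta\rceil$ and $k_0=\log_2(32(G+\beta))$. Suppose that $d\ge2k_0+2$, $T\ge2\tau$ and $0<\lambda\le\sqrt R/\tau$. Then, for an absolute constant $c>0$,

$$
\Gamma^*\ \ge\ \frac{c}{k_0^4}\cdot\frac{GR\lambda^2}{\beta^2}.
$$

This holds for a server with one hidden layer, and even if the server knows the whole path in advance.

*Proof.* See Appendix G. ∎

**Corollary 1.** Let $\Upsilon=\log(2\beta Gd/(R\lambda))$. There are absolute constants $c_1,C_1>0$ with the following property. Under the conditions of Theorem 3, if also $T\ge\lambda^{-2}$ and $\beta\ge C_1\Upsilon^2$, then

$$
c_1\Upsilon^{-4}\,\frac{GR\lambda^2}{\beta^2}\ \le\ \Gamma^*\ \le\ C_1\Upsilon^{5}\,\frac{GR\lambda^2}{\beta^2}.
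$$

*Proof.* The lower bound is Theorem 3, since $k_0=O(\Upsilon)$. For the upper bound, run SFL-SB with full batches and $H=\lceil\log_2(2/\lambda)\rceil$. Round as in Lemma 4 with $\varepsilon=\sqrt R\lambda/\beta$. For $a=b\le\beta$, a round uses $O(ad\Upsilon^2)$ bits, so we can take $a=b$ of order $\beta/\Upsilon^2$. Since $S\le T\lambda^2$, (8) bounds the average error by

$$
2\mu\big(2/T+4^{-H}+2H\lambda^2\big)+2\varepsilon^2\le10\mu H\lambda^2+2\varepsilon^2 .
$$

Substituting $\mu=KGR/a^2$ gives the claim. ∎

**Remark 2.** The proof of Theorem 2 needs a discrepancy of the order of the squared step. In the range of Corollary 1, guaranteeing this along all paths requires $\beta$ of order $\sqrt{GR}$, up to logarithmic factors. In this sense, the two savings sought in [1] conflict. Removing client-side aggregation raises the required broadcast from polylogarithmic size to about $\sqrt{NR}$ vectors.

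**Remark 3.** For fixed $d$ and $\kappa$, the cutting point enters only through $R$, the residual weight left on the server. A deeper cut lowers $R$ and hence the optimal discrepancy. The discrepancy of plain averaging is assumed in [1] to move in the opposite direction.

### C. Joint Communication and Computation Strategy

Condition (9) constrains only the product $ab$. Units cost downlink and client computation, while corrections cost mainly communication. Suppose the resulting latency per round is $c_aa+c_bb$ with $c_a,c_b>0$, and put $A=KGRH/L^2$. The choice

$$
a=\big\lceil\sqrt{Ac_b/c_a}\,\big\rceil,\qquad b=\big\lceil\sqrt{Ac_a/c_b}\,\big\rceil
$$

satisfies (9) and costs at most $2\sqrt{Ac_ac_b}+c_a+c_b$. Every feasible pair costs at least $\max\{2\sqrt{Ac_ac_b},\,c_a+c_b\}$. The choice is therefore optimal within a factor of two.

## V. Conclusion

For smooth residual servers with bounded total weight and units of $O(d)$ parameters, individual gradient feedback is unnecessary in SFL. With client-side aggregation, a polylogarithmic broadcast of random units and corrections gives the convergence guarantee of complete feedback. Without aggregation, about $\sqrt N$ vectors per round suffice. For small steps, the gradient error along prescribed paths is optimal up to logarithmic factors. Nonsmooth units, and a matching lower bound for training methods that do not deliver gradients, remain open.

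## Appendix A: Proof of Lemma 1

We use the discrete Grönwall inequality. If $c_i\ge0$ and $x_\ell\le x^*+\sum_{i=1}^{\ell}c_ix_{i-1}$ for all $\ell\ge0$, with $x^*\ge0$, then $x_\ell\le x^*\exp(\sum_ic_i)$.

Differentiate (1) along a line with direction $(\dot u,\dot\theta)$, where $|\dot u|^2+\|\dot\theta\|^2=1$. Then $|\dot z_0|,|\ddot z_0|\le\kappa$, and

$$
\begin{aligned}
|\dot z_\ell|&\le|\dot z_{\ell-1}|+\kappa\sum_{j\in\mathcal U_\ell}\alpha_j\big(|\dot z_{\ell-1}|+|\dot\theta_j|\big),\\
|\ddot z_\ell|&\le|\ddot z_{\ell-1}|+\kappa\sum_{j\in\mathcal U_\ell}\alpha_j\big(|\ddot z_{\ell-1}|+|\dot z_{\ell-1}|^2+|\dot\theta_j|^2\big).
\end{aligned}
$$

We have $\sum_j\alpha_j|\dot\theta_j|\le\sqrt R\,\|\dot\theta\|\le1$. Grönwall's inequality gives first $|\dot z_\ell|\le C$ and then $|\ddot z_\ell|\le C$. So the first two derivatives of $f(z_V,y)$ along the line are bounded by a constant $L$. This proves the first claim.

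The second derivative of $F$ in a direction $\dot w$ is then at most $\frac LG\sum_g(|\dot u^g|^2+\|\dot\theta\|^2)=L\|\dot w\|^2$ in absolute value. ∎

## Appendix B: Proof of Lemma 2

**Step 1: partial sums.** Let $\Psi_j$ be deterministic vectors with $|\Psi_j|\le A\omega_j$, and let

$$
\Xi=\max_\ell\Big|\sum_{j\in\mathcal U_1\cup\dots\cup\,\mathcal U_\ell}(\hat\alpha_j-\alpha_j)\Psi_j\Big|.
$$

We claim that

$$
(\mathbb E\,\Xi^2)^{1/2}\le 8RA/\sqrt M. \tag{13}
$$

Define $X$ on $[0,1)$ by $X=2R\Psi_j/\omega_j$ on $I_j$, so that $|X|\le2RA$. Let $t_\ell$ be the right end of the intervals of layer $\ell$. The sum inside $\Xi$ equals

$$
\frac1M\sum_{i=1}^MX(U_i)\mathbf 1\{U_i<t_\ell\}-\int_0^{t_\ell}X .
$$

Consider the martingale $Q_i=\frac1M\sum_{i'\le i}\big(X(U_{i'})-\mathbb EX(U_{i'})\big)$. The displayed quantity differs from $Q_{\lfloor Mt_\ell\rfloor}$ only through the cell of length $1/M$ that contains $t_\ell$. The difference therefore has norm at most $4RA/M$. Doob's inequality gives

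$$
\mathbb E\max_i|Q_i|^2\le4\,\mathbb E|Q_M|^2\le16R^2A^2/M,
$$

and (13) follows. Reading $[0,1)$ from right to left gives the same bound for sums over the last layers.

**Step 2: comparison.** Consider two recursions

$$
x_\ell=x_{\ell-1}+\sum_{j\in\mathcal U_\ell}\alpha_j\Psi_j,\qquad
\hat x_\ell=\hat x_{\ell-1}+\sum_{j\in\mathcal U_\ell}\hat\alpha_j\hat\Psi_j .
$$

Suppose that for some $\Omega\ge0$, possibly random,

$$
|\hat\Psi_j-\Psi_j|\le\kappa|\hat x_{\ell-1}-x_{\ell-1}|+\omega_j\Omega\qquad(j\in\mathcal U_\ell). \tag{14}
$$

Write $\hat\alpha_j\hat\Psi_j-\alpha_j\Psi_j=\hat\alpha_j(\hat\Psi_j-\Psi_j)+(\hat\alpha_j-\alpha_j)\Psi_j$ and sum over the layers. By (3), $\sum_j\hat\alpha_j\le\sum_j\hat\alpha_j\omega_j\le2$. Grönwall's inequality then gives, for every outcome,

$$
\max_\ell|\hat x_\ell-x_\ell|\le e^{2\kappa}\big(|\hat x_0-x_0|+2\Omega+\Xi\big). \tag{15}
$$

The same holds for recursions that run from layer $V$ downward.

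**Step 3: four recursions.** Fix $\sigma\in[0,1]$. Run both networks with parameters $\theta^-+\sigma(\theta^+-\theta^-)$ on the input $z^-+\sigma(z^+-z^-)$. The weights $\hat\alpha$ do not depend on $\sigma$.

Let $\zeta=|z^+-z^-|+\delta/R$, and let a dot denote $\zeta^{-1}\,d/d\sigma$. If $\zeta=0$, all dotted quantities are taken to be zero. Then $|\dot z_0|\le1$ and $|\dot\theta_j|\le\omega_j$.

For $j\in\mathcal U_\ell$, put $A_j=D_z\psi(\theta_j,z_{\ell-1})$. Besides (1), the full network satisfies

$$
\begin{aligned}
\dot z_\ell&=\dot z_{\ell-1}+\sum_{j\in\mathcal U_\ell}\alpha_j\big(A_j\dot z_{\ell-1}+D_\theta\psi(\theta_j,z_{\ell-1})\dot\theta_j\big),\\
s_{\ell-1}&=s_\ell+\sum_{j\in\mathcal U_\ell}\alpha_jA_j^\top s_\ell, && s_V=\nabla f(z_V,y),\\
\dot s_{\ell-1}&=\dot s_\ell+\sum_{j\in\mathcal U_\ell}\alpha_j\big(A_j^\top\dot s_\ell+\dot A_j^\top s_\ell\big), && \dot s_V=\nabla^2f(z_V,y)\,\dot z_V .
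\end{aligned}
$$

Here $s_0=s$, and $\dot A_j$ is the derivative of $D_z\psi$ in the direction $(\dot\theta_j,\dot z_{\ell-1})$. The subnetwork satisfies the same recursions with weights $\hat\alpha$.

For both networks, (3) and Grönwall's inequality give, in this order,

$$
|\dot z_\ell|\le C,\qquad|s_\ell|\le\kappa e^{2\kappa},\qquad|\dot A_j|\le C\omega_j,\qquad|\dot s_\ell|\le C .
$$

In particular $|\hat s|\le C$. Also, in all four recursions the summands of the full network are deterministic and bounded by $C\omega_j$. So (13) applies to each recursion with $A=C$.

Let $E_1,E_2,E_3,E_4$ be the maxima over $\ell$ of the differences between the two networks in $z_\ell,\dot z_\ell,s_\ell,\dot s_\ell$, respectively. The bounds on the second and third derivatives of $\psi$ give

$$
|\hat A_j-A_j|\le\kappa E_1,\qquad
\big|\widehat{D_\theta\psi}-D_\theta\psi\big|\le\kappa E_1,\qquad
\big|\hat{\dot A}_j-\dot A_j\big|\le C\omega_j(E_1+E_2).
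$$

Expand each difference of products as $\hat A\hat x-Ax=\hat A(\hat x-x)+(\hat A-A)x$. In each recursion, its own error is multiplied by an operator of norm at most $\kappa$. Hence (14) holds with the following values.

| Recursion | Initial difference, at most | $\Omega$ |
|---|---|---|
| $z$ | $0$ | $0$ |
| $\dot z$ | $0$ | $CE_1$ |
| $s$ | $\kappa E_1$ | $CE_1$ |
| $\dot s$ | $C(E_1+E_2)$ | $C(E_1+E_2+E_3)$ |

Applying (15) and (13) to the rows in turn yields

$$
(\mathbb EE_i^2)^{1/2}\le CR/\sqrt M\qquad(i=1,\dots,4),
$$

uniformly in $\sigma$.

**Step 4: integration.** The bound on $E_3$ at $\sigma=0$ and $\sigma=1$ is the first estimate of the lemma. For the second, we have

$$
e^+-e^-=\zeta\int_0^1(\dot s_0-\hat{\dot s}_0)\,d\sigma .
$$

Minkowski's inequality and the bound on $E_4$ give

$$
\big(\mathbb E|e^+-e^-|^2\big)^{1/2}\le\frac{CR\zeta}{\sqrt M}=\frac{C\,(R|z^+-z^-|+\delta)}{\sqrt M}.
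$$

Finally, $\delta\le\sqrt R\,\|\theta^+-\theta^-\|$ by the Cauchy–Schwarz inequality, and $R\le1$. ∎

## Appendix C: Proof of Lemma 3

Let $r(\xi)=[J^\top(s-\hat s)](\xi)$. For an increment job, put

$$
\Lambda_g^2=|u^{g,+}-u^{g,-}|^2+\|\theta^+-\theta^-\|^2 .
$$

For an anchor job, put $\Lambda_g=1$. In both cases $\frac1G\sum_g\Lambda_g^2=\Lambda^2$.

Fix a sample $\xi$ of group $g$. For an increment job,

$$
r=(J^+)^\top(e^+-e^-)+(J^+-J^-)^\top e^- ,
$$

and both $|J^+-J^-|$ and $|z^+-z^-|$ are at most $\kappa|u^{g,+}-u^{g,-}|$. For an anchor job, $r=(J^+)^\top e^+$. In both cases Lemma 2 gives, with the expectation over the subnetwork,

$$
\mathbb E|r(\xi)|^2\le CR\Lambda_g^2/M. \tag{16}
$$

Next, $[J^\top\hat s]=[\nabla_u\mathcal L]-r$ and $|J^\top\hat s|\le C$. With Lemma 1 and (16), this gives

$$
\mathbb E\big|[J^\top\hat s](\xi)\big|^2\le C\min\{1,\Lambda_g^2\}. \tag{17}
$$

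Now condition on the subnetwork. By (4), block $g$ of $Y$ is the sum of two independent terms.

- The first is an average of $NB'/G$ independent values of $[J^\top\hat s]$. Its mean is $\mathbb E_{P^g}[J^\top\hat s]$, and its variance is at most $\frac G{NB'}\mathbb E_{P^g}|[J^\top\hat s]|^2$.
- The second is the average of the $m$ independent vectors $G\,\mathbf 1\{n_i\text{ is in group }g\}\,r(\xi_i)$. Its mean is $\mathbb E_{P^g}r$, and its variance is at most $\frac Gm\mathbb E_{P^g}|r|^2$.

The two means add up to block $g$ of $[\nabla F]$, whichever subnetwork was drawn. The server block is unbiased as well. By Lemma 1, its variance is at most $\frac{C}{NB'}\cdot\frac1G\sum_g\min\{1,\Lambda_g^2\}$.

Take the expectation over the subnetwork, apply (16) and (17), and average over $g$ as in (2). The concavity of $x\mapsto\min\{1,x\}$ gives (7). With full batches, the mini-batch variances are zero. ∎

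## Appendix D: Proof of Theorem 1

**The targets telescope.** Fix $t$, and let $t_k=(q_k-1)2^k$ for $k\le k^*$. The first job in (5) is an anchor job at $w_{t_{k^*}}$, because either $k^*=H$ or $q_{k^*}=1$.

For $k<k^*$, we have $q_{k+1}\ge1$ and $q_k\in\{2q_{k+1},2q_{k+1}+1\}$. So the inner sum in (5) consists of one or two increment jobs, and their targets add up to $\nabla F(w_{t_k})-\nabla F(w_{t_{k+1}})$. Since $t_0=t$, the targets of all jobs in (5) add up to $\nabla F(w_t)$.

**The errors are orthogonal.** Regard all the randomness of a job as drawn when its frame starts. Order the jobs by starting round, breaking ties by level. The models that a job concerns are determined by earlier jobs and by independent randomness of the optimizer. By Lemma 3, the job errors therefore form a bounded martingale difference sequence.

The set of jobs in (5) is deterministic. Hence $\mathbb E\|h_t-\nabla F(w_t)\|^2$ is the sum of their mean squared errors. By (7), a level-$k$ job contributes at most the expectation of

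$$
\mu4^{-k}\Lambda^2+\frac{\nu B}{B_k}\min\{1,\Lambda^2\}. \tag{18}
$$

**Counting.** An increment job $Y_{k,i}$ appears in (5) only when $q_k\in\{i+1,i+2\}$, which is in at most $2^{k+1}$ rounds. By the Cauchy–Schwarz inequality, its $\Lambda^2$ is at most $2^k$ times the sum of the squared steps between its two models. These ranges of steps are disjoint within a level. So, over the first $T$ rounds, the sum of $\mathbb E\Lambda^2$ over all uses of level-$k$ increment jobs is at most $2\cdot4^kS$.

The anchor job of a level $k<H$ is used in at most $2^k$ rounds. The anchor jobs of level $H$ are used in at most $T$ rounds altogether.

The first terms of (18) therefore add up to at most

$$
\sum_{k<H}\mu4^{-k}\big(2\cdot4^kS+2^k\big)+\mu4^{-H}T\le\mu\big(2HS+2+4^{-H}T\big).
$$

For the second terms there are three cases.

- With full batches, they vanish.
- If $B_k=(k+1)^2B$, each round uses at most two jobs per level. The total is at most $2\nu T\sum_k(k+1)^{-2}\le4\nu T$.
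- If $B_k=2^kB$, the total is at most $\sum_{k<H}\nu2^{-k}(2\cdot4^kS+2^k)+\nu2^{-H}T\le\nu(2^{H+1}S+H+2^{-H}T)$. ∎

## Appendix E: Proof of Theorem 2

Lemma 1 and $w_{t+1}-w_t=-\eta h_t$ give

$$
F(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2+\frac\eta2\|h_t-\nabla F(w_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|w_{t+1}-w_t\|^2 .
$$

In both parts $\eta\le1/(2L)$, so the last coefficient is at least $1/(4\eta)$. Summing over $t$ yields

$$
\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\Delta}{\eta}+\sum_{t<T}\mathbb E\|h_t-\nabla F(w_t)\|^2-\frac{S}{2\eta^2}. \tag{19}
$$

In both parts we also have $4^{-H}T\le1$, and (9) says that $\mu H\le L^2$.

(a) Insert (8) into (19). The coefficient of $S$ is $2\mu H-2L^2\le0$. What remains is at most $4L\Delta+3\mu+4\nu T$. Since $\mu\le L^2/H$, this is (10).

(b) Now the coefficient of $S$ is $2\mu H+2\nu2^H-2(L^2+\nu2^H)\le0$. The left side of (11) is therefore at most

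$$
\frac{4\Delta\sqrt{L^2+\nu2^H}}{T}+\frac{3L^2}{T}+\frac{\nu H}{T}+\frac{\nu}{2^H}.
$$

Put $x=\nu\sqrt T$. The choice of $H$ gives $\nu2^H\le2\max\{x,x^{4/3}\}\le2+2x^{4/3}$. Hence the first term is at most $C\Delta\big(1/T+(\nu/T)^{2/3}\big)$. The last term is at most $(\nu/T)^{2/3}$. Finally, $\nu\le K$ and $H\le CT^{1/3}$, so $\nu H/T\le C(\nu/T)^{2/3}$. ∎

## Appendix F: Proof of Lemma 4

Round every broadcast number to a multiple of $\varrho$, rounding the weights downward. The server computes the corrections from the unrounded subnetwork.

Compare the rounded and unrounded subnetworks by (15), first for the forward pass and then for the backward pass. The rounded weights still satisfy the two upper bounds by $2$ used there. We have $\Xi\le CM\varrho$, and rounding the parameters adds $C\sqrt p\,\varrho$ to $\Omega$. So $\hat s$ changes by at most $C(M+\sqrt p)\varrho$.

Rounding the corrections changes each client block of a job by at most $CG\sqrt d\,\varrho$. Since (5) contains at most $2H+1$ jobs, $h_t$ changes by at most

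$$
CH\big(a2^H+\sqrt p+G\sqrt d\big)\varrho .
$$

Choose $\varrho$ to make this at most $\varepsilon$. All broadcast numbers are bounded by $C+\Theta$, which gives the stated number of bits.

Theorem 1 applies to the unrounded outputs along the path actually taken. The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ doubles the right side of (8) and adds $2\varepsilon^2T$. Appendix E then applies with $2K$ in place of $K$.

Finally, block $j$ of $\nabla_\theta\mathcal L$ is $D_\theta\psi^\top s_\ell$, which is bounded by $C$. So each $\theta_j$ moves by at most $CH$ per round. ∎

## Appendix G: Proof of Theorem 3

**The instance.** Let $W=2^k$ be the power of two in $[16\beta\tau,\,32\beta\tau)$. Since $G\le\beta\tau<G+\beta$, we have $W\ge16G$ and $k\le k_0$. Put $d'=d-k-1$, so that $d'\ge d/2$. Let $G'$ be the largest power of two not exceeding $G$, and let $W'=W/G'$.

Divide the $W$ inputs $x\in\{0,1\}^k$ equally among the first $G'$ groups. Let $\iota(x)\in\{1,\dots,W'\}$ be the position of $x$ within its group. Every client holds all inputs of its group, and the remaining groups copy the data of group 1. A client-side model is $u=(u_1,\dots,u_{W'})$ with $u_i\in\mathbb R^{d'}$, and

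$$
\Phi(u;x)=\big(u_{\iota(x)},\ x/\sqrt k,\ 0\big).
$$

Fix a smooth function $\chi$ that equals $1$ on $[0,4]$ and vanishes on $[9,\infty)$, and let $\Pi(z)=\chi(|z|^2)\,z$. The map $\Pi$ and its first three derivatives are bounded by absolute constants in every dimension. With $\mathbf e_d$ the last basis vector, define

$$
\psi(\theta,z)=k^{-3}\sin\big(\pi k\langle\Pi(\theta),\Pi(z)\rangle\big)\,\mathbf e_d,\qquad
f(z,y)=1+\sin\langle\mathbf e_d,z\rangle .
$$

Assumption 1 holds with an absolute constant, which we take as $\kappa_0$.

The server has one layer, with units indexed by $j\in\{0,1\}^k$. They have weights $\alpha_j=R/W$ and parameters $\theta_j=(\vartheta_j,\ j/\sqrt k,\ 0)$, where $|\vartheta_j|\le1$.

We keep $u^g=0$ throughout. Near these arguments $\Pi$ is the identity. Every unit outputs $k^{-3}\sin(\pi\langle j,x\rangle)\,\mathbf e_d=0$, so $\nabla f(z_1,y)=\mathbf e_d$. For an input $x$ of a group $g\le G'$, the component of $\nabla_uF$ that belongs to $u^g_{\iota(x)}$ is therefore

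$$
\frac{\pi R}{k^2W'W}\sum_j(-1)^{\langle j,x\rangle}\vartheta_j .
$$

The matrix $\big((-1)^{\langle j,x\rangle}\big)$ is $\sqrt W$ times an orthogonal matrix. Inverting it turns any estimate $h^u$ into an estimate $\hat\vartheta$ with

$$
\|h^u-\nabla_uF\|^2\ \ge\ \frac{\pi^2R^2}{Gk^4W'^2W}\sum_j|\hat\vartheta_j-\vartheta_j|^2\ \ge\ \frac{\pi^2GR^2}{4k^4W^3}\sum_j|\hat\vartheta_j-\vartheta_j|^2. \tag{20}
$$

The last step uses $G'\ge G/2$.

**The path.** Divide time into $E=\lfloor T/(2\tau)\rfloor\ge T/(4\tau)$ epochs of $2\tau$ rounds. For each epoch $e$ and unit $j$, draw an independent uniform vector $\varsigma_{e,j}\in\{-1,1\}^{d'}$. In round $r\in\{0,\dots,2\tau-1\}$ of epoch $e$, set

$$
\vartheta_j=\frac{\lambda}{\sqrt{Rd'}}\,\min\{r,\,2\tau-r\}\ \varsigma_{e,j}.
$$

After the last epoch, set $\vartheta_j=0$. Each step has length at most $\lambda$ in the norm (2), and $|\vartheta_j|\le\tau\lambda/\sqrt R\le1$. So this is a valid path.

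**The information bound.** The path contains

$$
n_s=EWd'\ge\frac{T}{4\tau}\cdot16\beta\tau\cdot\frac d2=2\beta dT
$$

independent signs $\varsigma_i$. Let $Z$ consist of the entire broadcast together with the shared and client-side randomness. All estimates of the clients are functions of $Z$. The randomness is independent of the signs, and the broadcast has at most $n_s/2$ bits. Hence, in nats,

$$
\sum_iI(\varsigma_i;Z)\le I(\varsigma;Z)\le\tfrac12n_s\ln2 .
$$

Let $m_i=\mathbb E[\varsigma_i\mid Z]$. Pinsker's inequality gives $I(\varsigma_i;Z)\ge\frac12\mathbb Em_i^2$. The minimum mean squared errors of the signs therefore satisfy

$$
\sum_i\big(1-\mathbb Em_i^2\big)\ge(1-\ln2)\,n_s. \tag{21}
$$

Each coordinate of $\vartheta_j$ is a known multiple of one sign, and

$$
\sum_{r=0}^{2\tau-1}\min\{r,2\tau-r\}^2=\frac{2\tau^3+\tau}{3}\ge\frac{2\tau^3}3 .
$$

Combining this with (20) and (21) gives, for an absolute $c'>0$,

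$$
\sum_{t<T}\mathbb E\|h^u_t-\nabla_uF(w_t)\|^2
\ge\frac{\pi^2GR^2}{4k^4W^3}\cdot\frac{\lambda^2}{Rd'}\cdot\frac{2\tau^3}{3}\,(1-\ln2)\,EWd'
\ge c'\,\frac{GR\lambda^2\tau^2}{k^4W^2}\,T .
$$

Since $W<32\beta\tau$ and $k\le k_0$, the claimed bound holds on average over the signs. Hence it holds for some path. ∎

## References

[1] Y. Liang, Q. Chen, R. Li, G. Zhu, M. K. Awan, and H. Jiang, "Communication-and-computation efficient split federated learning: Gradient aggregation and resource management," arXiv:2501.01078, 2025.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," in *Proc. NeurIPS*, 2024.

[4] Z. Lin *et al.*, "Efficient parallel split learning over resource-constrained wireless edge networks," *IEEE Trans. Mobile Comput.*, 2024.

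[5] J. Wang *et al.*, "Fine-tuning language models over slow networks using activation compression with guarantees," arXiv:2206.01299, 2022.

[6] P. Valdeira, J. Xavier, C. Soares, and Y. Chi, "Communication-efficient vertical federated learning via compressed error feedback," arXiv:2406.14420, 2024.

[7] T. Li, Y. Tang, Q. Guo, and X. Chen, "SplitLite: Low-rank residual compression for split learning," arXiv:2608.23018, 2026.

[8] J. Bae and J.-H. Ahn, "CoeF-SFL: Preserving collaborative server-client learning with enhanced communication efficiency," arXiv:2609.34360, 2026.

[9] M. Jaderberg *et al.*, "Decoupled neural interfaces using synthetic gradients," in *Proc. ICML*, 2017.

[10] S. Nair *et al.*, "FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation," arXiv:2505.23182, 2025.

[11] Q. Chen, X. Wu, Y. Wang, and X. Chen, "HO-SFL: Hybrid-order split federated learning with backprop-free clients and dimension-free aggregation," arXiv:2603.14773, 2026.

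[12] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[13] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[15] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015, 2025.

[16] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[17] L. Chizat, "The hidden width of deep ResNets: Tight error bounds and phase diagram," arXiv:2509.10167, 2025.

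[18] Y. Lu, C. Ma, Y. Lu, J. Lu, and L. Ying, "A mean-field analysis of deep ResNet and beyond: Towards provable optimization via overparameterization from depth," in *Proc. ICML*, 2020.

[19] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Variance reduction for matrix games," in *Proc. NeurIPS*, 2019.

[20] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, 2020.

[21] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," in *Proc. ICML*, 2021.

[22] M. H. Overmars and J. van Leeuwen, "Worst-case optimal insertion and deletion methods for decomposable searching problems," *Inf. Process. Lett.*, 1981.
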